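\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W_2}
\newcommand{\se}{\mathsf e}
\newcommand{\sg}{\mathsf g}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\res}{\operatorname{res}}
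\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\barV}{\overline V}

\title[Particle MFVI without the curvature residual]{Finite-Batch Particle Mean-Field Variational Inference Without the Curvature Residual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the finite-batch particle algorithm for mean-field variational
inference when the potential is $L$-smooth and satisfies
\[
\ip{\nabla V(x)-\nabla V(y)}{x-y}\geq\alpha\norm{x-y}^2-\beta .
\]
Nguyen and Vu proved a Wasserstein error bound for this class with a residual
$\sqrt{\beta/\alpha}$ that no choice of the computational parameters reduces.
We show that the residual is absent whenever $\beta\leq c_0\alpha/L$, where
$c_0$ is a universal constant. This threshold is optimal up to a constant
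factor: beyond it, some potentials have two minimizers at distance of order
$\sqrt{\beta/\alpha}$. For every $\beta$, and with no extra smoothness, we also
lower the discretization error from $\sqrt h$ to $h$ and the particle error
from $N^{-1/4}$ to $\sqrt{\log\log N/N}$. For defects of any size we prove that
the iterates approach the set of Gibbs fixed points in time average, and that
the algorithm is consistent if and only if the fixed point is unique. The main
tool is a dimension-free inequality that offsets the curvature defect against
the Wasserstein dissipation of the injected noise.
\end{abstract}

\maketitle

\section{Introduction}

Given a target density
\[
p(x)\propto e^{-V(x)},\qquad x\in\R^m,
\]
mean-field variational inference (MFVI) looks for a product law $q$ that
minimizes $\KL(q\|p)$; see \cite{BKM}. The particle algorithm PAVI of Du et
al.\ \cite{DWZZ} discretizes the associated gradient flow \cite{Lacker}. It
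represents each marginal by $N$ particles and moves them by Langevin steps of
size $h$, with a drift estimated from $B$ samples. We determine when this
algorithm converges for smooth targets that are not log-concave.

The guarantee in \cite{DWZZ} is for strongly convex $V$. Nguyen and Vu
\cite{NV} assume only that
\begin{equation}\label{eq:class}
\norm{\nabla^2V(x)}_{\mathrm{op}}\leq L,
\qquad
\ip{\nabla V(x)-\nabla V(y)}{x-y}\geq\alpha\norm{x-y}^2-\beta
\end{equation}
for all $x,y$, so that $\beta$ is a uniform bound on the curvature defect. Let
$q_{X_n}$ be the product empirical law after $n$ steps, let $q^\star$ be any
minimizer, and put $\mathrm{err}_n=(\E\cW^2(q_{X_n},q^\star))^{1/2}$. Their main
bound \cite[(1.2) and Corollary~7.3]{NV} reads
\begin{equation}\label{eq:old}
\mathrm{err}_n\lesssim
\Bigl(1-\frac{\alpha h}4\Bigr)^{n/2}\mathrm{err}_0
+\Bigl(1+\frac\kappa\alpha\Bigr)\varepsilon_N
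+\sqrt{\frac{h\Gamma_\star}{\alpha B}}
+\frac L\alpha\sqrt{h(h\Gamma_\star+m)}
+\sqrt{\frac\beta\alpha}.
\end{equation}
Here $\lesssim$ hides a universal constant,
$\Gamma_\star=\E_{q^\star}\norm{\nabla V}^2$, and $\kappa\leq\sqrt mL$ is a
Lipschitz constant of the drift with respect to the law. The quantity
$\varepsilon_N$ is the error of $N$ exact samples from $q^\star$, which they
bound by $O(N^{-1/4})$. Because of its last term, \eqref{eq:old} does not give
convergence for any $\beta>0$.

Our main result, Theorem~\ref{thm:main}, assumes \eqref{eq:class} and the
batch-independent step restriction $h\leq\alpha/(8L^2)$ of \cite{NV}. It gives
\begin{equation}\label{eq:new}
\begin{aligned}
\mathrm{err}_n\lesssim{}&
\Bigl(1-\frac{\alpha h}2\Bigr)^{n/2}\mathrm{err}_0
+\varepsilon_N
+\frac1\alpha\min\Bigl\{\kappa\varepsilon_N,\sqrt{\frac{\Gamma_\star}N}\Bigr\}\\
&+\sqrt{\frac{h\Gamma_\star}{\alpha B}}
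+Lh\sqrt{\frac m\alpha}
+\sqrt{\frac\beta\alpha}\,\mathbf 1_{\{\beta>c_0\alpha/L\}},
\end{aligned}
\end{equation}
with a universal $c_0>0$. We also show that
$\varepsilon_N\lesssim e^{2\beta}\sqrt{m\log\log N/(\alpha N)}$ for $N\geq3$.
No term of \eqref{eq:new} exceeds its counterpart in \eqref{eq:old}. The
discretization error is now of first order, and below the threshold the
residual has disappeared. The last term is optimal up to constants, in its size
and in the position of the threshold: if $m\geq2$, $L\geq4\alpha$ and
$\beta\geq256\alpha/L$, the class \eqref{eq:class} contains a potential with
two minimizers at distance at least $\sqrt{\beta/(8\alpha)}$
(Proposition~\ref{prop:sharp}).

Above the threshold, convergence therefore depends on the individual potential.
Theorem~\ref{thm:large} identifies the deciding property. For every $\beta$, the
iterates approach the set of solutions of the coordinatewise Gibbs equations in
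time average, and PAVI is consistent exactly when there is only one solution.
For the nonconvex benchmark of \cite{NV}, whose defect bound grows linearly in
$m$, we obtain
\[
\mathrm{err}_n^2\leq K\Bigl(e^{-nh/K}+h+\frac{\log\log N}N\Bigr),
\qquad N\geq3,
\]
with $K$ independent of $n,h,N,B$. For a fixed model that is below the
threshold or belongs to the benchmark family, accuracy $\epsilon$ thus costs
$mNBn=\widetilde O(\epsilon^{-4})$ derivative evaluations. The explicit form of
\eqref{eq:old} asks for $\widetilde O(\epsilon^{-6})$ evaluations to come within
$\epsilon$ of its residual.

Like \cite{DWZZ,NV}, we compare the particles with a stationary array. Those
papers let the noise cancel, whereas we couple the laws of the two arrays
optimally while the noise acts. The squared distance then decreases at a rate
that controls the derivative of the optimal displacement. A displacement that is
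nearly constant on the scale $L^{-1/2}$ sees only the curvature of $V$ averaged
over that scale, and this average is at least $\alpha-C\beta L$.
Proposition~\ref{prop:average} turns this observation into an inequality with
dimension-free constants. In the algorithm the noise and the drift act at
different times, and a weighted average over intermediate couplings brings the
two effects together.

The dissipation we use was identified by Bolley, Gentil and Guillin \cite{BGG}
for Fokker--Planck equations. Their criteria cover monotone drifts that are
strongly monotone outside a ball, and negative curvature that is dominated by a
Talagrand constant. Contraction in $\cW$ at high diffusivity, for drifts that
contract outside a compact set, is proved in \cite{Mon,LMM}, and reflection
coupling treats weak interactions in $\mathcal W_1$ \cite{Eberle}. Our threshold
allows strong interactions, as well as curvature of order $-L$ arbitrarily far
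from the origin. For the unadjusted Langevin algorithm with a strongly
log-concave target, a first-order bias of the form appearing in \eqref{eq:new},
without third derivatives, is due to Pedrotti and Whalley \cite{PW}. Transport
remainders of quadratic-then-linear growth are combined with Poincar\'e-type
inequalities in \cite{CE}.

For large defects we combine the Moreau-envelope argument of Davis and
Drusvyatskiy \cite{DD} with the splitting inequalities of Durmus, Majewski and
Miasojedow \cite{DMM}. Stationarity in time average for a single Langevin chain
was established in \cite{BCESZ}. The relation between the mean-field landscape
and estimates that are uniform in $N$ is studied through log-Sobolev and
\L ojasiewicz inequalities in \cite{DGPS,Mon26}. Our consistency criterion
assumes no such inequality.

Section~\ref{sec:defects} derives properties of the Gibbs marginals, and
Section~\ref{sec:average} proves the averaged monotonicity inequality.
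Section~\ref{sec:pavi} transfers it to particle arrays.
Section~\ref{sec:step} contains the one-step estimate and
Section~\ref{sec:main} the main bound. Large defects are treated in
Section~\ref{sec:large}, the sharpness example and the benchmark in
Section~\ref{sec:examples}, and limitations in Section~\ref{sec:discussion}.
The standard results \ref{F:caff}--\ref{F:evi} used in the proofs are stated in
Appendix~\ref{app}.

\section{Curvature defects and Gibbs marginals}\label{sec:defects}

The following hypothesis is in force in all sections.

\begin{assumption}\label{ass}
The potential $V\in C^2(\R^m)$ satisfies \eqref{eq:class} with $\alpha>0$ and
$\beta\geq0$.
\end{assumption}

Letting $\norm{x-y}\to\infty$ in \eqref{eq:class} shows that $\alpha\leq L$. The
letter $C$ denotes universal constants. We write $\gamma_t$ for the centered
Gaussian law with covariance $t\,\Id$, and
$\cI(\nu\|\tau)=\int\norm{\nabla\log(\nu/\tau)}^2\dd\nu$ for the relative Fisher
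information. We also set
\[
\eta_N=N^{-1}\log\log(N+2).
\]

Let $\cQ$ be the set of product laws in $\cP_2(\R^m)$, atoms being allowed. On
$\cQ$ the squared distance $\cW^2$ is the sum of the squared marginal distances.
For $q\in\cQ$, let $\barV_i(x,q^{-i})$ be the integral of $V$ against
$q^{-i}=\bigotimes_{k\neq i}q^k$ with the $i$-th variable fixed at $x$. The
projected gradient, the Gibbs map and its residual are
\[
\sg_q(z)=\bigl(\barV_i'(z_i,q^{-i})\bigr)_{i\leq m},
\qquad
T(q)=\bigotimes_iT_i(q),\quad T_i(q)\propto e^{-\barV_i(\cdot,q^{-i})},
\qquad
\res(q)=\cW(q,T(q)).
\]
Each $\barV_i(\cdot,q^{-i})$ inherits \eqref{eq:class} in dimension one. Let
$\kappa$ be the least constant such that
\begin{equation}\label{eq:kappa}
\norm{\sg_q(z)-\sg_{q'}(z)}\leq\kappa\,\cW(q,q'),
\qquad z\in\R^m,\quad q,q'\in\cQ.
\end{equation}
By \cite[Lemma~6.3]{NV}, it is at most the constant of the same name in
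\eqref{eq:old}. The set of Gibbs fixed points is
\[
\cS=\{q\in\cQ:T(q)=q\}.
\]
We take three facts from \cite[Lemma~3.1, Theorem~3.3, Proposition~3.6]{NV}:
$V-\frac\alpha8\norm\cdot^2$ is bounded below, MFVI minimizers exist, and every
minimizer belongs to $\cS$.

It is convenient to remove the quadratic part of $V$. The function
$U=V-\frac\alpha2\norm\cdot^2$ satisfies
\begin{equation}\label{eq:U}
U\in C^2,\qquad
\norm{\nabla^2U}_{\mathrm{op}}\leq\ell,\qquad
\ip{\nabla U(x)-\nabla U(y)}{x-y}\geq-\beta
\end{equation}
with $\ell=2L$. Such functions are approximately convex in the sense of Hyers
and Ulam \cite{HU}.

\begin{lemma}\label{lem:gap}
Let $U$ satisfy \eqref{eq:U}. For $\lambda\in[0,1]$ and
$z=(1-\lambda)x+\lambda y$, the Jensen gap
$J=(1-\lambda)U(x)+\lambda U(y)-U(z)$ satisfies
\begin{equation}\label{eq:gap}
(1-\lambda)\norm{\nabla U(z)-\nabla U(x)}^2\leq4\ell(J+\beta).
\end{equation}
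The restriction of $U$ to any line has the form $\widetilde u+b$, with
$\widetilde u$ convex and $0\leq b\leq\beta$.
\end{lemma}

\begin{proof}
We may assume $0<\lambda<1$. With $u(t)=U(x+t(y-x))$,
\[
J=\lambda(1-\lambda)\int_0^1
\bigl[u'(\lambda+(1-\lambda)t)-u'(\lambda t)\bigr]\dd t .
\]
The two arguments of $u'$ differ by at least $\lambda(1-\lambda)$, and
\eqref{eq:U} gives $u'(t_2)-u'(t_1)\geq-\beta/(t_2-t_1)$ for $t_2>t_1$. Hence
$J\geq-\beta$. Apply this with $x+\xi$ in place of $x$ and use Taylor's formula
at $x$ and at $z$:
\[
-\beta\leq J+(1-\lambda)
\bigl[\ip{\nabla U(x)-\nabla U(z)}{\xi}+\ell\norm\xi^2\bigr].
\]
Minimization in $\xi$ yields \eqref{eq:gap}. On a line, the convex envelope
$\widetilde u$ of $u$ is the infimum of its chords. Thus $J\geq-\beta$ gives
$u-\beta\leq\widetilde u\leq u$.
\end{proof}

As a first consequence, every Gibbs marginal is a Lipschitz image of a Gaussian.

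\begin{lemma}\label{lem:gibbs}
Put $\Lambda=e^{4\beta}/\alpha$. For $q\in\cQ$, the increasing map that sends
$\gamma_1$ to $T_i(q)$ is $\sqrt\Lambda$-Lipschitz. Moreover:
\begin{enumerate}[label=(\alph*)]
\item the empirical measure of $N$ independent samples from $T_i(q)$ has
mean-square $\cW$ error at most $C\Lambda\eta_N$;
\item every finite product $\tau$ of such marginals satisfies
$\cW^2(\nu,\tau)\leq\Lambda^2\cI(\nu\|\tau)$ for all $\nu$;
\item $\cW(T(q),T(q'))\leq\Lambda\kappa\,\cW(q,q')$ for $q,q'\in\cQ$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho$ be the density of $T_i(q)$. Lemma~\ref{lem:gap} provides an
$\alpha$-strongly log-concave density $\widetilde\rho$ with
$e^{-\beta}\leq\rho/\widetilde\rho\leq e^\beta$. Denote the distribution
functions by $P$ and $\widetilde P$. Let $\mathsf i$ be the standard Gaussian
density composed with the standard Gaussian quantile function. It is concave on
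$[0,1]$, symmetric about $1/2$, and zero at the endpoints. Since
$\min\{P,1-P\}\leq e^\beta\min\{\widetilde P,1-\widetilde P\}$, we have
$\mathsf i(P)\leq e^\beta\mathsf i(\widetilde P)$. The derivative of the
increasing map, read at the image point, is therefore
\[
\frac{\mathsf i(P)}{\rho}
\leq e^{2\beta}\,\frac{\mathsf i(\widetilde P)}{\widetilde\rho}
\leq\frac{e^{2\beta}}{\sqrt\alpha},
\]
by \ref{F:caff}. Now (a) follows from \ref{F:BL} and (b) from \ref{F:OV}. For
(c), use (b), the identity
$\cI(T(q)\|T(q'))=\int\norm{\sg_q-\sg_{q'}}^2\dd T(q)$, and \eqref{eq:kappa}.
\end{proof}

A product law with a small residual is close to a fixed point.

\begin{lemma}\label{lem:compact}
For every $\delta>0$ there is $\Theta<\infty$ such that
\begin{equation}\label{eq:EB}
\dist_{\cW}^2(q,\cS)\leq\delta+\Theta\res(q)^2,\qquad q\in\cQ.
\end{equation}
\end{lemma}

\begin{proof}
Let $Z\sim T(q)$ and $\varsigma^2=\E\norm Z^2$. Integration by parts gives
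$\E\ip Z{\sg_q(Z)}=m$, and independence gives
$\E\ip Z{\nabla V(Z)}=\E\ip Z{\sg_{T(q)}(Z)}$. By \eqref{eq:class} and
\eqref{eq:kappa},
\[
\alpha\varsigma^2-\beta-\norm{\nabla V(0)}\varsigma
\leq m+\kappa\res(q)\varsigma .
\]
Hence $\varsigma$ and $\dist_{\cW}(q,\cS)$ are bounded by a constant multiple of
$1+\res(q)$. It remains to show that $\res(q_k)\to0$ forces
$\dist_{\cW}(q_k,\cS)\to0$. Along such a sequence the laws $T(q_k)$ have bounded
second moments and are uniformly Lipschitz images of a Gaussian. By the
Arzel\`a--Ascoli theorem and dominated convergence, they are precompact for
$\cW$, and so are the $q_k$. Every limit point lies in $\cS$ by
Lemma~\ref{lem:gibbs}(c).
\end{proof}

\section{Monotonicity on average}\label{sec:average}

In this section the additive loss $\beta$ in \eqref{eq:class} is traded for a
multiplicative loss and a derivative term. The dissipation available later has
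only linear growth, so we measure derivatives with
\[
\chi(t)=\sqrt{1+t^2}-1 .
\]
This function is even and convex. The map $t\mapsto\chi(\sqrt t)$ is concave and
subadditive, $\chi(ct)\leq c^2\chi(t)$ for $c\geq1$, and
$\min\{t^2,1\}\leq3\chi(t)$.

We start with a displacement that is close to a translation along a line.

\begin{lemma}\label{lem:line}
Let $U$ satisfy \eqref{eq:U} with $\beta\leq\ell$, and let $\rho=e^{-f}$ be a
probability density on $\R$ with $f\in C^2$ and $1\leq f''\leq3$. Let
$y(s)=y_0+se$ with $\norm e=1$. If $v(s)=\theta e+w(s)$ with $\theta\geq0$ and
$w\in C^1(\R;\R^m)$, then
\begin{equation}\label{eq:line}
\int\ip{\nabla U(y+v)-\nabla U(y)}{v}\,\rho\dd s
\geq-C\beta\theta^2
-C\ell\int\bigl[\chi(\norm w)+\chi(\norm{w'})\bigr]\rho\dd s .
\end{equation}
\end{lemma}

\begin{proof}
Write $u(s)=U(y(s))=\widetilde u(s)+b(s)$ as in Lemma~\ref{lem:gap}. For an
interval $I=[s_0,s_0+r]$, set
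\begin{gather*}
Q_I=\int_I\ip{\nabla U(y+v)-\nabla U(y)}{v}\dd s,
\qquad
\omega=\sup_I\norm w+\int_I\norm{w'},\\
\delta_I\psi=\psi(s_0+r+\theta)-\psi(s_0+r)-\psi(s_0+\theta)+\psi(s_0).
\end{gather*}
We first prove
\begin{equation}\label{eq:interval}
Q_I\geq\theta\,\delta_Ib-\frac{C\beta\theta^2}r-C\ell r\min\{\omega^2,1\}.
\end{equation}
We always have $Q_I\geq-\beta r$ and
$|\theta\delta_Ib|\leq2\beta\theta\leq\beta r+\beta\theta^2/r$. If
$\theta\geq r$, then $\beta r\leq\beta\theta^2/r$. If $\omega\geq1$, then
$\beta r\leq\ell r\min\{\omega^2,1\}$. This settles both cases.

Suppose now that $\theta<r$ and $\omega<1$. Take $s_0=0$, and put $R=r+\theta$
and $G(s)=\nabla U(y(s))$. Subtracting a linear function from $U$, and its
restriction from $\widetilde u$, we may assume $G(0)=0$. Let
$M=\max_{[0,R]}\norm G$. Let $J^*$ be the largest Jensen gap of $\widetilde u$
for the endpoints $0$ and $R$. In terms of the nonnegative measure
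$\widetilde u''$,
\[
J^*\leq\int_0^R\min\{s,R-s\}\,\widetilde u''(\mathrm ds),
\qquad
\delta_I\widetilde u=\int_0^R\min\{s,R-s,\theta\}\,\widetilde u''(\mathrm ds).
\]
Since $R/2\leq r$ and $\theta\leq r$, it follows that
$\theta J^*\leq r\,\delta_I\widetilde u$. The corresponding gaps of $u$ are at
most $J^*+\beta$. Apply \eqref{eq:gap} on each half of $[0,R]$, with $x$ the
nearer endpoint. This gives $M\leq3\sqrt{8\ell(J^*+2\beta)}$, and hence
\begin{equation}\label{eq:osc}
\frac{\theta^2M^2}{72\,\ell r}
\leq\theta\,\delta_I\widetilde u+\frac{2\beta\theta^2}r .
\end{equation}

With $y_+(s)=y(s+\theta)$, expand $Q_I=\theta\delta_Iu+Q_1+Q_2+Q_3$, where
\begin{align*}
Q_1&=\int_0^r\ip{G(s+\theta)-G(s)}{w}\dd s,\\
Q_2&=\int_0^r\ip{\nabla U(y_++w)-\nabla U(y_+)}{w}\dd s,\\
Q_3&=\theta\int_0^r\ip{\nabla U(y_++w)-\nabla U(y_+)}{e}\dd s .
\end{align*}
The primitive $\int_s^{s+\theta}G$ of $G(s+\theta)-G(s)$ has norm at most
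$\theta M$, so integration by parts gives $|Q_1|\leq2\theta M\omega$. Smoothness
gives $|Q_2|\leq\ell r\omega^2$. For $k=U(y_++w)-U(y_+)$, the chain rule shows
that
\[
Q_3=\theta\,(k(r)-k(0))-\theta\int_0^r\ip{\nabla U(y_++w)}{w'}\dd s .
\]
Within distance $\omega$ of $y([0,R])$ we have
$\norm{\nabla U}\leq M+\ell\omega$. Thus
$|Q_3|\leq2\theta(M+\ell\omega)\omega$, and
\[
Q_I\geq\theta\delta_Iu-4\theta M\omega-3\ell r\omega^2
\geq\theta\delta_Iu-\frac{\theta^2M^2}{72\,\ell r}-291\,\ell r\omega^2 .
\]
Together with \eqref{eq:osc}, this proves \eqref{eq:interval}.

Next write $\rho=\int_0^{\max\rho}\mathbf 1_{\{\rho>t\}}\dd t$. Each level set
is an interval. Cut those longer than $1$ into equal pieces of length in
$(1/2,1]$. We obtain a representation
$\rho=\int\mathbf 1_I\,\mathsf n(\mathrm dI)$ by intervals of length $r\leq1$,
with $\int r\dd\mathsf n=1$. The bound $f''\leq3$ implies $\max\rho\leq1$. It
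also implies that $\{\rho>\lambda\max\rho\}$ has length at least
$\sqrt{\log(1/\lambda)}$. Treating the cut and uncut intervals separately, we
find
\[
\int r^{-1}\dd\mathsf n
\leq4+\int_0^1\frac{\mathrm d\lambda}{\sqrt{\log(1/\lambda)}}\leq6 .
\]
We integrate \eqref{eq:interval} against $\mathsf n$. The differences
$\delta_Ib$ telescope over the pieces of a level set, so
\[
\Bigl|\int\delta_Ib\dd\mathsf n\Bigr|
=\Bigl|\int(b(s+\theta)-b(s))\rho'(s)\dd s\Bigr|
\leq\beta\theta\int|\rho''|\leq6\beta\theta .
\]
Here we used $\int|\rho''|\leq\int(f'^2+f'')\rho=2\int f''\rho$. Finally,
$r\leq1$ gives $\omega\leq r^{-1}\int_I(\norm w+2\norm{w'})$. By Jensen's
inequality,
\[
r\min\{\omega^2,1\}\leq C\int_I\bigl[\chi(\norm w)+\chi(\norm{w'})\bigr],
\]
and \eqref{eq:line} follows.
\end{proof}

Localization reduces a general displacement to the preceding case, with no loss
in the dimension.

\begin{proposition}\label{prop:average}
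Let $Y$ have a product law $q\propto e^{-\sum_if_i(y_i)}$ on $\R^m$, with
$f_i\in C^2$ and $|f_i''|\leq\sigma^{-2}$. For every vector field
$v\in C^1\cap L^2(q)$, evaluated at $Y$,
\begin{equation}\label{eq:average}
\E\ip{\nabla V(Y+v)-\nabla V(Y)}{v}
\geq\Bigl(\alpha-\frac{C\beta}{\sigma^2}\Bigr)\E\norm v^2
-CL\sigma^2\,\E\chi(\norm{\nabla v}_{\mathrm F}).
\end{equation}
\end{proposition}

\begin{proof}
Let $U=V-\frac\alpha2\norm\cdot^2$. Replace $U$, $v$ and $Y$ by
$U(\sigma\,\cdot)$, $v(\sigma\,\cdot)/\sigma$ and $Y/\sigma$. Then
$|f_i''|\leq1$, and \eqref{eq:U} holds with the same $\beta$ and with
$\ell=2L\sigma^2$. The claim becomes
\[
\E\ip{\nabla U(Y+v)-\nabla U(Y)}{v}
\geq-C\beta\,\E\norm v^2-C\ell\,\E\chi(\norm{\nabla v}_{\mathrm F}).
\]
If $\beta>\ell$, this follows from the Hessian bound. Assume $\beta\leq\ell$.

We condition on $Y+\xi/\sqrt2$, where $\xi$ is an independent standard Gaussian
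vector. The conditional law of $Y$ is a product whose potentials have second
derivatives in $[1,3]$. It is enough to prove the claim for such a law. Write
$\E v=\theta e$ with $\theta\geq0$ and $\norm e=1$, and put $w=v-\E v$.
Disintegrate the law along the lines parallel to $e$. Lemma~\ref{lem:line}
applies on each line, and it gives
\[
\E\ip{\nabla U(Y+v)-\nabla U(Y)}{v}
\geq-C\beta\theta^2
-C\ell\,\E\bigl[\chi(\norm w)+\chi(\norm{\nabla v}_{\mathrm F})\bigr].
\]
We have $\theta^2\leq\E\norm v^2$, so only $\E\chi(\norm w)$ remains. By
\ref{F:caff}, we may write $Y=\Phi(\xi_1)$ with $\xi_1$ standard Gaussian and
$\Phi$ a $1$-Lipschitz $C^1$ map. Let $\xi_2$ be an independent copy of $\xi_1$.
Pisier's inequality \ref{F:pisier} and the concavity of $\chi(\sqrt\cdot)$ yield
\[
\E\chi(\norm w)
\leq\E\chi\Bigl(\frac\pi2\norm{\nabla v(Y)\nabla\Phi(\xi_1)\xi_2}\Bigr)
\leq\frac{\pi^2}4\,\E\chi(\norm{\nabla v}_{\mathrm F}).\qedhere
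\]
\end{proof}

\section{Finite-batch PAVI}\label{sec:pavi}

Arrays $x\in\R^{m\times N}$ carry the Euclidean norm, and
$q_x=\bigotimes_i\frac1N\sum_j\delta_{x^{i,j}}$ is their product empirical law.
Matching equal labels gives
\begin{equation}\label{eq:labels}
\cW^2(q_x,q_y)\leq N^{-1}\norm{x-y}^2 .
\end{equation}
PAVI starts from an array with $\E\norm{X_0}^2<\infty$. At step $n$ it draws
independent samples $z^1,\dots,z^B$ from $q_{X_n}$ and an independent standard
Gaussian array $\xi_n$. It then sets
\[
X_{n+1}=X_n-hG_n+\sqrt{2h}\,\xi_n,
\qquad
G_n^{i,j}=\frac1B\sum_{b=1}^B\partial_iV\bigl(z^b[i\leftarrow X_n^{i,j}]\bigr),
\]
where $z[i\leftarrow x]$ is $z$ with its $i$-th entry replaced by $x$. From now
on
\begin{equation}\label{eq:h}
0<h\leq\frac\alpha{8L^2},
\qquad\text{so that}\qquad
\alpha h\leq Lh\leq\frac18 .
\end{equation}

A \emph{transversal} $\mathbf j$ is a set of $m$ array positions, one in each
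row, and $x^{\mathbf j}\in\R^m$ is the vector of the corresponding entries.
Define
\begin{equation}\label{eq:H}
H(x)=N\int V\dd q_x=N^{1-m}\sum_{\mathbf j}V(x^{\mathbf j}).
\end{equation}
The $j$-th column of $\nabla H(x)$ is $\sg_{q_x}(x^{:,j})$, so
$\E[G_n\mid X_n]=\nabla H(X_n)$. Each position belongs to $N^{m-1}$
transversals. Therefore
\begin{equation}\label{eq:Hclass}
\norm{\nabla^2H}_{\mathrm{op}}\leq L,
\qquad
\ip{\nabla H(x)-\nabla H(y)}{x-y}\geq\alpha\norm{x-y}^2-N\beta .
\end{equation}

Fix $q^\star\in\cS$. Put $f_i=\barV_i(\cdot,q^{\star,-i})$ and
$F(x)=\sum_{i,j}f_i(x^{i,j})$. The law $\pi\propto e^{-F}$ is that of an array
with independent columns distributed as $q^\star$. For $Y\sim\pi$, let
\[
\varepsilon_N^2=\E\cW^2(q_Y,q^\star),
\qquad
\Gamma_\star=\int\norm{\nabla V}^2\dd q^\star,
\qquad
\cR=\E\norm{\nabla H(Y)-\nabla F(Y)}^2 .
\]

The next lemma bounds the two errors in the drift. Its first estimate is the
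array form of \cite[Lemma~6.4]{NV}.

\begin{lemma}\label{lem:drift}
For every coupling of $X_n$ with $Y\sim\pi$,
\begin{equation}\label{eq:batch}
\E\norm{G_n-\nabla H(X_n)}^2
\leq\frac2B\bigl(L^2\,\E\norm{X_n-Y}^2+N\Gamma_\star\bigr).
\end{equation}
Moreover, $\cR\leq\min\{N\kappa^2\varepsilon_N^2,\Gamma_\star\}$.
\end{lemma}

\begin{proof}
The batch samples are conditionally independent, so the left side of
\eqref{eq:batch} is at most
$B^{-1}N^{1-m}\sum_{\mathbf j}\E\norm{\nabla V(X_n^{\mathbf j})}^2$. Comparing
$X_n^{\mathbf j}$ with $Y^{\mathbf j}\sim q^\star$ proves \eqref{eq:batch}.
Applying \eqref{eq:kappa} to each column gives
\begin{equation}\label{eq:HF}
\norm{\nabla H(x)-\nabla F(x)}^2\leq N\kappa^2\cW^2(q_x,q^\star),
\end{equation}
which yields the first bound on $\cR$. For the second, fix $(i,j)$ and condition
on $Y^{i,j}$. The measure $q_Y^{-i}$ is the average of the column empirical
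measures over all separate permutations of the rows $k\neq i$. Each of these is
the empirical measure of $N$ independent samples from $q^{\star,-i}$. By Jensen's
inequality, the $(i,j)$ entry of $\nabla H(Y)-\nabla F(Y)$ has second moment at
most $N^{-1}\int|\partial_iV|^2\dd q^\star$. It remains to sum over $i$ and $j$.
\end{proof}

Averaged monotonicity passes from $V$ to $H$ with constants independent of $N$.
For a symmetric matrix $M$, we define $\chi(M)$ and $|M|$ by spectral calculus.

\begin{corollary}\label{cor:array}
Let $Y\sim\pi$, and let $v\in C^1\cap L^2(\pi)$ be a vector field on arrays.
Suppose that $\nabla v=MD$ pointwise, with $M$ symmetric, $D$ diagonal and
$\norm D_{\mathrm{op}}\leq2$. Then, for $0<\epsilon\leq1$,
\begin{equation}\label{eq:array}
\E\ip{\nabla H(Y+v)-\nabla H(Y)}{v}
\geq\Bigl(\alpha-\frac{C\beta L}\epsilon\Bigr)\E\norm v^2
-\epsilon\,\E\tr\chi(M).
\end{equation}
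\end{corollary}

\begin{proof}
For a transversal $\mathbf j$, condition on the entries outside $\mathbf j$ and
apply Proposition~\ref{prop:average} to $Y^{\mathbf j}\mapsto v^{\mathbf j}$,
with $\sigma^2\leq1/L$. The Jacobian is the product $M_{\mathbf j}D_{\mathbf j}$
of the principal submatrices, and
\begin{equation}\label{eq:trace}
\chi(\norm{M_{\mathbf j}D_{\mathbf j}}_{\mathrm F})
\leq4\tr\chi(M_{\mathbf j})
\leq4\sum_{a\in\mathbf j}\chi(M)_{aa}.
\end{equation}
The first inequality uses the subadditivity of $\chi(\sqrt\cdot)$. The second is
Jensen's inequality $\chi(\ip z{Mz})\leq\ip z{\chi(M)z}$, summed over an
orthonormal eigenbasis of $M_{\mathbf j}$. Sum over $\mathbf j$ as in
\eqref{eq:H}, and take $\sigma^2=\epsilon/(CL)$ with $C$ large.
\end{proof}

\section{Optimal coupling and the one-step estimate}\label{sec:step}

We measure the error after the drift step and before the noise is added. With
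$Y\sim\pi$, set
\[
\mu_n=\Law(X_n-hG_n),
\qquad
\cE_n=\cW^2\bigl(\mu_n,\Law(Y-h\nabla F(Y))\bigr),
\]
and
\[
\Upsilon=mNL^2h^3+\frac{h\cR}\alpha+\frac{Nh^2\Gamma_\star}B .
\]

This section does not use the fixed-point equation. It relies on the product form
of $\pi$, its Gaussian tails and the bound $|f_i''|\leq L$, which also suffice
for \eqref{eq:batch} and \eqref{eq:array}. Mollifying $f_i$ with an even
compactly supported kernel preserves these properties. The mollified functions
and their first derivatives converge uniformly, so every quantity in
Proposition~\ref{prop:step} converges. We may therefore assume that each $f_i$
is smooth and that its derivatives of order at least two are bounded.

\subsection{Dissipation during the noise step}

Fix $n$. For $0\leq t\leq h$, write $s=h-t$ and define
\[
\rho_t=\mu_n*\gamma_{2t},
\qquad
\nu_t=\Law(Y-s\nabla F(Y)),
\qquad
\se(t)=\cW^2(\rho_t,\nu_t).
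\]
Then $\se$ is continuous, $\se(0)=\cE_n$, and
$\se(h)=\cW^2(\Law(X_{n+1}),\pi)$. For $0<t<h$ both laws have smooth positive
densities. By \ref{F:reg}, the optimal map $\nabla\varphi_t$ from $\nu_t$ to
$\rho_t$ is a $C^1$ diffeomorphism. With $\widehat y=y-s\nabla F(y)$, put
\[
v_t(y)=\nabla\varphi_t(\widehat y)-\widehat y,
\qquad
S_t(y)=\nabla^2\varphi_t(\widehat y),
\qquad
\cD(t)=\E\tr\bigl(S_t+S_t^{-1}-2\,\Id\bigr)(Y).
\]
The matrix $S_t$ is symmetric and positive definite, and
\begin{equation}\label{eq:v}
\E\norm{v_t(Y)}^2=\se(t),
\qquad
\nabla v_t=(S_t-\Id)(\Id-s\nabla^2F).
\end{equation}
For $k>0$ and $0\leq\eta\leq1$, one has $\chi(k-1)\leq(k-1)^2/k$ and
$\eta|k-1|\leq(k-1)^2/k+\eta^2$. Applied to the eigenvalues of $S_t$, these give
\begin{equation}\label{eq:Dcontrols}
\E\tr\chi(S_t-\Id)\leq\cD(t),
\qquad
\eta\,\E\tr|S_t-\Id|\leq\cD(t)+\eta^2mN .
\end{equation}

The following computation adapts the dissipation formula of \cite{BGG} to the
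moving reference $\nu_t$.

\begin{lemma}\label{lem:diss}
The function $\se$ is locally absolutely continuous on $(0,h)$, and
\begin{equation}\label{eq:diss}
\se'(t)\leq-\cD(t)+4mNL^2h^2\qquad\text{for almost every }t .
\end{equation}
In particular, $\se(t)\leq\cE_n+4\Upsilon$ on $[0,h]$.
\end{lemma}

\begin{proof}
The velocity of $\rho_t$ is $-\nabla\log\rho_t$, whose squared $L^2(\rho_t)$
norm is at most $mN/(2t)$. The velocity of $\nu_t$ at $\widehat y$ is
$\nabla F(y)$. By \ref{F:deriv} and integration by parts,
\begin{align*}
\tfrac12\se'(t)
&=-\int\ip{x-(\nabla\varphi_t)^{-1}(x)}{\nabla\rho_t(x)}\dd x
-\E\ip{v_t(Y)}{\nabla F(Y)}\\
&=\E\tr(\Id-S_t^{-1})-\E\tr\nabla v_t\\
&=-\cD(t)+s\,\E\tr\bigl((S_t-\Id)\nabla^2F\bigr).
\end{align*}
To justify the integrations by parts, note that the fields
$(\nabla\varphi_t)^{-1}$ and $y\mapsto\nabla\varphi_t(\widehat y)$ are square
integrable under $\rho_t$ and $\pi$, respectively, and have nonnegative
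divergence. Increasing cutoffs and monotone convergence then apply, and they
also show that $\cD(t)<\infty$. Now use \eqref{eq:Dcontrols} with $\eta=2Lh$.
\end{proof}

\subsection{Completing the step from an intermediate time}

Fix $t\in(0,h)$. Let $(Y_r)_{r\geq0}$ be the stationary solution of
$\mathrm dY_r=-\nabla F(Y_r)\dd r+\sqrt2\dd W_r$, and set
\[
v=v_t(Y_0),
\qquad
X=Y_0-s\nabla F(Y_0)+v+\sqrt2\,W_s,
\qquad
A=\int_0^s\bigl(\nabla F(Y_r)-\nabla F(Y_0)\bigr)\dd r .
\]
Then $X$ has law $\rho_t*\gamma_{2s}=\Law(X_{n+1})$, the array $Y_s$ has law
$\pi$, and
\[
X-Y_s=v+A .
\]
Since $\E\norm{\nabla F(Y)}^2=\E\Delta F(Y)\leq mNL$, we have
$\E\norm{Y_r-Y_0}^2\leq5mNr$ for $r\leq h$. Consequently
$\E\norm A^2\leq3\Upsilon$.

The dissipation controls both the correlation of $v$ with $A$ and the loss of
monotonicity.

\begin{lemma}\label{lem:cross}
Let $Z=\nabla H(Y_s+v)-\nabla H(Y_s)$. Then
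\begin{align}
2\,\E\ip vA&\leq\frac s4\cD(t)+16\Upsilon,\label{eq:cross}\\
2h\,\E\ip vZ&\geq\Bigl(2\alpha h-\frac{C\beta Lh^2}s\Bigr)\se(t)
-\frac s8\cD(t).\label{eq:mono}
\end{align}
\end{lemma}

\begin{proof}
Let $\Phi_r$ be the stochastic flow of the diffusion. It acts on each entry
separately, is of class $C^1$, and has a diagonal Jacobian bounded by $e^{Lr}$.

Let $P_r$ be the semigroup of an entry in row $i$, and put
$\psi_r=\int_0^rP_uf_i'\dd u$. Then
\[
P_rf_i'-f_i'=e^{f_i}(e^{-f_i}\psi_r')',
\qquad
|\psi_r'|\leq rLe^{Lr}.
\]
Condition on $Y_0$ and integrate by parts in each entry. This is allowed because
$v_t\in L^2(\pi)$ and $\nabla v_t\in L^1(\pi)$. With \eqref{eq:v} and
$Ls\leq1/8$, we obtain
\[
2\,\E\ip vA
\leq s^2Le^{Ls}\sum_a\E|(\nabla v_t)_{aa}|
\leq2s^2L\,\E\tr|S_t-\Id| .
\]
Estimate \eqref{eq:cross} follows from \eqref{eq:Dcontrols} with $\eta=8Ls$.

By reversibility, $(Y_s,Y_0)$ has the law of $(Y,\Phi_s(Y))$, with $Y\sim\pi$
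independent of the flow. Given the flow, the field $v_t\circ\Phi_s$ has Jacobian
$(S_t\circ\Phi_s-\Id)D$, where $D$ is diagonal and
$\norm D_{\mathrm{op}}\leq\frac98e^{1/8}\leq2$. Apply
Corollary~\ref{cor:array} to this field with $\epsilon=s/(16h)$, and average over
the flow. Since $\Phi_s(Y)\sim\pi$, relations \eqref{eq:v} and
\eqref{eq:Dcontrols} give \eqref{eq:mono}.
\end{proof}

\subsection{One-step recursion}

Every intermediate time yields a bound on $\cE_{n+1}$. We average these bounds
with a weight chosen so that the dissipation cancels.

\begin{proposition}\label{prop:step}
There is a universal $C_0$ such that, for all $n\geq0$,
\begin{align}
\cE_{n+1}&\leq(1-\alpha h+C_0\beta Lh)\,\cE_n+C(1+\beta Lh)\Upsilon,
\label{eq:rec1}\\
\cE_{n+1}&\leq(1-\alpha h)\,\cE_n+2hN\beta+C\Upsilon .\label{eq:rec2}
\end{align}
In addition,
\begin{equation}\label{eq:ends}
\cW^2(\Law(X_{n+1}),\pi)\leq\cE_n+4\Upsilon,
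\qquad
\cE_0\leq C\,\cW^2(\Law(X_0),\pi)+C\Upsilon .
\end{equation}
\end{proposition}

\begin{proof}
Take the pair $(X,Y_s)$ constructed above, and draw a fresh batch gradient $G$
at $X$. The error $\zeta=G-\nabla H(X)$ is centered given $Y_0$ and $W$. Write
$\nabla H(X)-\nabla F(Y_s)=Z+\Xi$. Then
\[
\norm Z\leq L\norm v,
\qquad
\E\norm\Xi^2\leq2L^2\E\norm A^2+2\cR .
\]
The pair $(X-hG,\,Y_s-h\nabla F(Y_s))$ is an admissible coupling for
$\cE_{n+1}$. Hence
\[
\cE_{n+1}\leq\E\norm{v+A-hZ-h\Xi}^2+h^2\E\norm\zeta^2 .
\]
Expand the square around $v$, and use \eqref{eq:batch} and Young's inequality in
the forms
\begin{align*}
\norm{A-hZ-h\Xi}^2&\leq2h^2L^2\norm v^2+4\norm A^2+4h^2\norm\Xi^2,\\
2h|\ip v\Xi|&\leq\frac{\alpha h}4\norm v^2+\frac{4h}\alpha\norm\Xi^2,\\
h^2\E\norm\zeta^2&\leq4h^2L^2\bigl(\E\norm v^2+\E\norm A^2\bigr)
+\frac{2Nh^2\Gamma_\star}B .
\end{align*}
By \eqref{eq:h}, we have $6h^2L^2+\alpha h/4\leq\alpha h$, and the terms without
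$v$ contribute at most $C\Upsilon$. Thus
\[
\cE_{n+1}\leq(1+\alpha h)\se(t)-2h\,\E\ip vZ+2\,\E\ip vA+C\Upsilon .
\]
Since $\frac38\leq\frac12(1-\alpha h)$, Lemma~\ref{lem:cross} gives
\begin{equation}\label{eq:eacht}
\cE_{n+1}\leq(1-\alpha h)\Bigl[\se(t)+\frac s2\cD(t)\Bigr]
+\frac{C\beta Lh^2}s\,\se(t)+C\Upsilon .
\end{equation}
If \eqref{eq:Hclass} is used instead of \eqref{eq:mono}, the same bound holds
with $2hN\beta$ as its middle term.

Integrate \eqref{eq:eacht} against the probability density $2s/h^2$ on $(0,h)$.
By Lemma~\ref{lem:diss} and the identity $(s^2\se)'=s^2\se'-2s\,\se$,
\[
\int_0^h\frac{2s}{h^2}\Bigl[\se+\frac s2\cD\Bigr]\dd t
\leq-\frac1{h^2}\int_0^h(s^2\se)'\dd t+4\Upsilon
=\cE_n+4\Upsilon .
\]
The weight cancels the factor $1/s$ in the middle term, which therefore
contributes at most $C\beta Lh(\cE_n+4\Upsilon)$. This proves \eqref{eq:rec1}
and \eqref{eq:rec2}.

The first bound in \eqref{eq:ends} is Lemma~\ref{lem:diss} at $t=h$. For the
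second, couple $X_0$ and $Y$ optimally, apply the two drift steps, and use
\eqref{eq:Hclass} and \eqref{eq:batch}.
\end{proof}

\section{Main stability bounds}\label{sec:main}

Iterating the recursion gives the estimate announced in \eqref{eq:new}.

\begin{theorem}\label{thm:main}
There are universal constants $c_0,C>0$ with the following property. Suppose
that Assumption~\ref{ass} and \eqref{eq:h} hold. Let $q^\star$ be an MFVI
minimizer, or any element of $\cS$. For all $n,N,B\geq1$,
\begin{equation}\label{eq:main}
\begin{aligned}
\E\cW^2(q_{X_n},q^\star)\leq C\biggl[&
\Bigl(1-\frac{\alpha h}2\Bigr)^n\E\cW^2(q_{X_0},q^\star)
+\varepsilon_N^2
+\frac1{\alpha^2}\min\Bigl\{\kappa^2\varepsilon_N^2,\frac{\Gamma_\star}N\Bigr\}\\
&+\frac{h\Gamma_\star}{\alpha B}
+\frac{mL^2h^2}\alpha
+\frac\beta\alpha\,\mathbf 1_{\{\beta>c_0\alpha/L\}}\biggr].
\end{aligned}
\end{equation}
Furthermore,
\begin{equation}\label{eq:explicit}
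\varepsilon_N^2\leq\frac{Ce^{4\beta}m\,\eta_N}\alpha,
\qquad
\Gamma_\star\leq\frac{L^2(m+\beta)}\alpha .
\end{equation}
If $\beta\leq c_0\alpha/L$, then $\cS$ has exactly one element, which is the
unique MFVI minimizer.
\end{theorem}

\begin{proof}
Set $c_0=1/(2C_0)$. Use \eqref{eq:rec1} if $\beta\leq c_0\alpha/L$, and
\eqref{eq:rec2} otherwise. In both cases
\[
\cE_{n+1}\leq\Bigl(1-\frac{\alpha h}2\Bigr)\cE_n+C\Upsilon
+2hN\beta\,\mathbf 1_{\{\beta>c_0\alpha/L\}} .
\]
Summing the geometric series and using \eqref{eq:ends}, we get
\begin{equation}\label{eq:law}
\cW^2(\Law(X_n),\pi)\leq C\Bigl[
\Bigl(1-\frac{\alpha h}2\Bigr)^n\cW^2(\Law(X_0),\pi)
+\frac\Upsilon{\alpha h}
+\frac{N\beta}\alpha\mathbf 1_{\{\beta>c_0\alpha/L\}}\Bigr].
\end{equation}

Relabeling the particles within the rows of $X_0$ does not change the law of
$q_{X_n}$. Take $Y\sim\pi$ independent of $X_0$ and sort the rows of both arrays.
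Then apply to the $i$-th rows a common uniform permutation, independently for
each $i$. The relabeled $Y$ still has law $\pi$, and now
$\norm{X_0-Y}^2=N\cW^2(q_{X_0},q_Y)$. We may therefore assume that
\[
\cW^2(\Law(X_0),\pi)\leq2N\bigl(\E\cW^2(q_{X_0},q^\star)+\varepsilon_N^2\bigr).
\]
On the other hand, \eqref{eq:labels} gives
\[
\E\cW^2(q_{X_n},q^\star)\leq\frac2N\cW^2(\Law(X_n),\pi)+2\varepsilon_N^2 .
\]
Combining these bounds with \eqref{eq:law} and Lemma~\ref{lem:drift} proves
\eqref{eq:main}.

The bound on $\varepsilon_N$ is Lemma~\ref{lem:gibbs}(a). For independent
$Z,Z'\sim q^\star$, the fixed-point equation and integration by parts give
$\E\nabla V(Z)=0$ and $\E\ip Z{\nabla V(Z)}=m$. Hence
$\alpha\E\norm{Z-Z'}^2\leq2m+\beta$ and
$2\Gamma_\star\leq L^2\E\norm{Z-Z'}^2$, which completes \eqref{eq:explicit}.

Finally, let $\beta\leq c_0\alpha/L$ and $X_0=0$. As $nh\to\infty$, $h\to0$ and
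$N\to\infty$, the same iterates converge to every element of $\cS$. Thus there is
only one.
\end{proof}

The threshold does not require the negative curvature to be small.

\begin{remark}
Let $L>4\alpha$ and $\beta>0$, let $e$ be a unit vector, and put
$\omega=(L-2\alpha)/\sqrt{\alpha\beta}$. The potential
\[
V(x)=\alpha\norm x^2+\frac{\sqrt{\alpha\beta}}\omega\cos(\omega\ip ex)
\]
satisfies \eqref{eq:class}, because
$2\alpha r^2-2\sqrt{\alpha\beta}\,r\geq\alpha r^2-\beta$. However small $\beta$
is, its Hessian has the eigenvalue $4\alpha-L$ at points of arbitrarily large
norm.
\end{remark}

For a sum of local terms, only the defect per coordinate matters.

\begin{remark}
Suppose that $V=\sum_kV_k$ is a finite sum. Let $V_k$ depend on a set $I_k$ of
coordinates and satisfy Assumption~\ref{ass} on $\R^{I_k}$ with constants
$(\alpha_k,\beta_k,L_k)$. Assume that, for every $i$,
\[
\sum_{k:\,i\in I_k}\alpha_k\geq\alpha,
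\qquad
\sum_{k:\,i\in I_k}L_k\leq L,
\qquad
\sum_{k:\,i\in I_k}\beta_k\leq\beta_{\mathrm{loc}} .
\]
In the proof of Corollary~\ref{cor:array}, apply \eqref{eq:average} and
\eqref{eq:trace} to each $V_k$ with a common $\sigma$, and sum over $k$. This
gives \eqref{eq:array}, and hence \eqref{eq:rec1}, with $\beta_{\mathrm{loc}}$
in place of $\beta$. The same replacement is valid in Lemma~\ref{lem:gibbs}.
Thus \eqref{eq:main} holds without its last term as soon as
$\beta_{\mathrm{loc}}\leq c_0\alpha/L$, even if the total defect is proportional
to $m$.
\end{remark}

\section{Defects of arbitrary size}\label{sec:large}

We call PAVI \emph{consistent} for $q^\star\in\cS$ if
$\E\cW^2(q_{X_n},q^\star)\to0$ along every sequence of runs with
\begin{equation}\label{eq:limit}
nh\to\infty,\qquad h\to0,\qquad N\to\infty,\qquad
\sup N^{-1}\E\norm{X_0}^2<\infty .
\end{equation}
The batch sizes are arbitrary, and no relation between the three limits is
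imposed. In this section $K$ denotes constants that depend only on
$V,\alpha,\beta,L$ and a bound for $N^{-1}\E\norm{X_0}^2$. Constants $K_\Theta$
may also depend on $\Theta$.

\begin{theorem}\label{thm:large}
Suppose that Assumption~\ref{ass} and \eqref{eq:h} hold, with any $\beta\geq0$.
\begin{enumerate}[label=(\alph*)]
\item For all $n,N,B\geq1$,
\[
\frac1n\sum_{k=1}^n\E\res(q_{X_k})^2
\leq K\Bigl(\frac1{nh}+h+\eta_N\Bigr).
\]
In particular, $\frac1n\sum_{k=1}^n\E\dist_{\cW}^2(q_{X_k},\cS)\to0$ under
\eqref{eq:limit}.
\item PAVI is consistent for $q^\star\in\cS$ if and only if $\cS=\{q^\star\}$.
\item If $q^\star\in\cS$ and $\cW^2(q,q^\star)\leq\Theta\res(q)^2$ for all
$q\in\cQ$, then
\begin{equation}\label{eq:last}
\E\cW^2(q_{X_n},q^\star)\leq K_\Theta\bigl(e^{-nh/K_\Theta}+h+\eta_N\bigr).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Pi\propto e^{-H}$, which has Gaussian tails by the coercivity of $V$. The
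identity $\int\ip x{\nabla H}\dd\Pi=mN$, together with \eqref{eq:Hclass} and
$\norm{\nabla H(0)}^2=N\norm{\nabla V(0)}^2$, gives
$\int\norm x^2\dd\Pi\leq KN$. Theorem~\ref{thm:main} gives
$\E\norm{X_k}^2\leq KN$ for all $k$. Hence also
$\E\norm{G_k}^2\leq N\,\E\int\norm{\nabla V}^2\dd q_{X_k}\leq KN$.

\smallskip
\emph{Step 1: Fisher information controls the residual.}
For each $i$ we have $H(x)=\sum_j\barV_i(x^{i,j},q_x^{-i})$. Under $\Pi$, the
conditional law of row $i$ given the other rows is therefore exactly
$T_i(q_x)^{\otimes N}$. For a law $\nu$ on arrays, $\cI(\nu\|\Pi)$ is the sum
over $i$ of the expected relative Fisher informations of these conditional laws.
Condition on the other rows, and couple row $i$ under $\nu$ to an i.i.d.\ sample
from $T_i(q_x)$ by Lemma~\ref{lem:gibbs}(b). Using Lemma~\ref{lem:gibbs}(a) and
summing over $i$, we obtain
\begin{equation}\label{eq:fisher}
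\int\res(q_x)^2\,\nu(\mathrm dx)
\leq\frac{2\Lambda^2}N\cI(\nu\|\Pi)+Cm\Lambda\eta_N .
\end{equation}

\smallskip
\emph{Step 2: descent of a Moreau envelope.}
Define
\[
\Psi_k=\min_{\nu\in\cP_2}\bigl\{\KL(\nu\|\Pi)+2L\,\cW^2(\mu_k,\nu)\bigr\}.
\]
A minimizer $\widehat\mu_k$ exists by tightness and lower semicontinuity. Put
$d_k=\cW^2(\mu_k,\widehat\mu_k)$. Then
\begin{equation}\label{eq:Psi}
2Ld_k\leq\Psi_k\leq2L\,\cW^2(\mu_k,\Pi),
\qquad\text{and in particular}\qquad\Psi_0\leq KN .
\end{equation}
Perturb $\widehat\mu_k$ by the maps $x\mapsto x+\epsilon\xi(x)$ with
$\xi\in C_c^\infty$. Minimality gives
\[
\Bigl|\int\bigl(\ip{\nabla H}\xi-\operatorname{div}\xi\bigr)
\dd\widehat\mu_k\Bigr|
\leq4L\sqrt{d_k}\,\norm\xi_{L^2(\widehat\mu_k)},
\]
that is, $\cI(\widehat\mu_k\|\Pi)\leq16L^2d_k$. Let
$\rho=\Law(X_{k+1})=\mu_k*\gamma_{2h}$. Then $\cW^2(\mu_k,\rho)\leq2mNh$, and so
$\cW^2(\rho,\widehat\mu_k)\leq2d_k+4mNh$. The function $\res$ is Lipschitz by
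Lemma~\ref{lem:gibbs}(c). Thus \eqref{eq:labels} and \eqref{eq:fisher} imply
\begin{equation}\label{eq:resd}
\E\res(q_{X_{k+1}})^2\leq K\Bigl(\frac{d_k}N+h+\eta_N\Bigr).
\end{equation}

Couple $\rho$ and $\widehat\mu_k$ optimally and apply the drift step to the
first component. Since $G_{k+1}$ is unbiased and $\nabla^2H\geq-L\,\Id$,
\[
\cW^2(\mu_{k+1},\widehat\mu_k)
\leq(1+Lh)\cW^2(\rho,\widehat\mu_k)
+2h\int H\dd(\widehat\mu_k-\rho)+KNh^2 .
\]
Combining this with \ref{F:evi} gives
\[
\cW^2(\mu_{k+1},\widehat\mu_k)
\leq(1+2Lh)d_k
+2h\bigl[\KL(\widehat\mu_k\|\Pi)-\KL(\rho\|\Pi)\bigr]+KNh^2 .
\]
Testing the minimum $\Psi_k$ with $\rho$ shows that the bracket is at most
$-2Ld_k+4LmNh$. Testing $\Psi_{k+1}$ with $\widehat\mu_k$ now yields
\begin{equation}\label{eq:descent}
\Psi_{k+1}\leq\Psi_k-4L^2h\,d_k+KNh^2 .
\end{equation}
Sum over $k<n$ and use \eqref{eq:Psi} and \eqref{eq:resd}. This proves the
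estimate in (a), and Lemma~\ref{lem:compact} gives the limit.

\smallskip
\emph{Step 3: a unique fixed point.}
Let $\cS=\{q^\star\}$, and let $\delta\geq0$ and $\Theta$ satisfy \eqref{eq:EB}.
By Lemma~\ref{lem:gibbs}(b), \eqref{eq:HF} and \eqref{eq:fisher},
\begin{align*}
\cW^2(\nu,\pi)
&\leq2\Lambda^2\cI(\nu\|\Pi)
+2\Lambda^2\kappa^2N\int\cW^2(q_x,q^\star)\,\nu(\mathrm dx)\\
&\leq K_\Theta\,\cI(\nu\|\Pi)+N(K\delta+K_\Theta\eta_N).
\end{align*}
Apply this to $\nu=\widehat\mu_k$ and to $\nu=\Pi$. The triangle inequality and
\eqref{eq:Psi} give
$\Psi_k\leq K_\Theta d_k+N(K\delta+K_\Theta\eta_N)$. We insert this lower bound
for $d_k$ into \eqref{eq:descent} and iterate:
\begin{equation}\label{eq:Psidecay}
\frac{\Psi_k}N\leq Ke^{-kh/K_\Theta}+K\delta+K_\Theta(h+\eta_N).
\end{equation}
Under the hypothesis of (c), we have $\cS=\{q^\star\}$ and may take $\delta=0$.
Then \eqref{eq:Psi}, \eqref{eq:resd} and \eqref{eq:Psidecay} prove
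\eqref{eq:last}. In general, Lemma~\ref{lem:compact} allows every $\delta>0$,
and the coefficient of $\delta$ in \eqref{eq:Psidecay} does not depend on
$\Theta$. Hence $\Psi_{n-1}/N\to0$ under \eqref{eq:limit}. By \eqref{eq:Psi} and
\eqref{eq:resd}, $\E\res(q_{X_n})^2\to0$. A second use of
Lemma~\ref{lem:compact} gives consistency.

\smallskip
\emph{Step 4: several fixed points.}
Let $\widetilde q\in\cS$ differ from $q^\star$, and draw the columns of $X_0$
independently from $\widetilde q$. Apply \eqref{eq:rec1} and \eqref{eq:ends}
with $\widetilde q$ as the reference law. Since
$\Upsilon\leq KNh(h+\eta_N)$, they give
\[
\E\cW^2(q_{X_n},\widetilde q)\leq Ke^{Knh}(h+\eta_N).
\]
If $nh\to\infty$ slowly enough, the right side tends to zero. PAVI is therefore
not consistent for $q^\star$.
\end{proof}

\section{Sharpness and a nonconvex benchmark}\label{sec:examples}

We first show that neither the threshold nor the size of the last term in
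\eqref{eq:main} can be improved by more than a constant factor.

\begin{proposition}\label{prop:sharp}
Let $m\geq2$, $L\geq4\alpha$ and $\beta\geq256\alpha/L$. Some potential
satisfying Assumption~\ref{ass} has two MFVI minimizers $q_\pm$ with
$\cW^2(q_+,q_-)\geq\beta/(8\alpha)$. Consequently, every random probability
measure $\widehat q$ satisfies
\[
\max_\pm\E\cW^2(\widehat q,q_\pm)\geq\frac\beta{32\alpha}.
\]
\end{proposition}

\begin{proof}
Put $R=\sqrt{\beta/(4\alpha)}$, $u=(x_1-x_2)/\sqrt2$ and $w=(x_1+x_2)/\sqrt2$.
Define
\[
V(x)=\frac L2u^2+\alpha w^2-2\alpha R\sqrt{w^2+R^2/4}
+\alpha\sum_{i\geq3}x_i^2 .
\]
The eigenvalues of the Hessian lie in $[-2\alpha,L]$. The quadratic part is
$2\alpha$-strongly convex, and the remaining term has gradient bounded by
$2\alpha R$. Since $2\alpha r^2-4\alpha Rr\geq\alpha r^2-\beta$, condition
\eqref{eq:class} holds.

The coordinates $i\geq3$ decouple, so we take $m=2$. Up to a constant, the
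objective is $\mathcal F(q)=\int V\dd q+\int q\log q$. Under a product law, $u$
and $w$ have the same variance $\sigma^2$, and
$\int q\log q\geq-\log(2\pi e\sigma^2)$. Let $\overline w$ be the mean of $w$.
From $\sqrt{w^2+R^2/4}\leq R/2+w^2/R$ we obtain
\begin{align*}
\mathcal F(q)
&\geq\Bigl(\frac L2-\alpha\Bigr)\sigma^2-\log(2\pi e\sigma^2)
-\alpha\overline w^2-\alpha R^2\\
&\geq\log\frac{L-2\alpha}{4\pi}-\alpha\overline w^2-\alpha R^2 .
\end{align*}
Now take the isotropic Gaussian with variance $2/(L+2\alpha)$, centered at $u=0$
and $w=\sqrt3R/2$. By Jensen's inequality, its objective is at most
$\log\frac{L+2\alpha}{4\pi}-\frac54\alpha R^2$. Every minimizer thus satisfies
\[
\alpha\overline w^2
\geq\frac{\alpha R^2}4-\log\frac{L+2\alpha}{L-2\alpha}
\geq\frac\beta{16}-\frac{8\alpha}L
\geq\frac\beta{32}.
\]
Since $V$ is even, the reflection of a minimizer is a minimizer. The distance
between the two is at least $2|\overline w|$. The last assertion follows from
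the triangle inequality.
\end{proof}

The benchmark of \cite[Section~8]{NV} is
\[
V_{a,J}(x)=\sum_{i=1}^m\Bigl(\frac{x_i^2}2+a\cos x_i\Bigr)
+\frac12\sum_{i,k}J_{ik}\tanh x_i\tanh x_k,
\]
where $a>1$ and $J$ is symmetric with zero diagonal and
$\norm J_{\mathrm{op}}<1$. By \cite[Proposition~8.2]{NV}, it satisfies
Assumption~\ref{ass} with any $\alpha\in(0,1)$ and
$\beta=m(a+\norm J_{\mathrm{op}})^2/(1-\alpha)$. Its minimizer is
$q^\star=\pi_a^{\otimes m}$, where $\pi_a\propto e^{-x^2/2-a\cos x}$. Although
this defect bound is large, no residual remains.

\begin{corollary}
For $V_{a,J}$, estimate \eqref{eq:last} holds for all $n,N,B\geq1$ and every $h$
satisfying \eqref{eq:h}.
\end{corollary}

\begin{proof}
For $q\in\cQ$, let $\mathsf m(q)=(\int\tanh\dd q^i)_{i\leq m}$. Then
$T_i(q)\propto e^{-(J\mathsf m(q))_i\tanh x}\pi_a$. The function $\tanh$ is
centered under $\pi_a$ and has variance at most one under every tilt. Hence
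$\norm{\mathsf m(T(q))}\leq\norm J_{\mathrm{op}}\norm{\mathsf m(q)}$. It is also
$1$-Lipschitz, so $\norm{\mathsf m(q)-\mathsf m(T(q))}\leq\res(q)$. Together
these give $\norm{\mathsf m(q)}\leq\res(q)/(1-\norm J_{\mathrm{op}})$. By
Lemma~\ref{lem:gibbs}(b), $\cW(T(q),q^\star)\leq\Lambda\norm{J\mathsf m(q)}$.
Therefore
\[
\cW(q,q^\star)\leq
\Bigl(1+\frac\Lambda{1-\norm J_{\mathrm{op}}}\Bigr)\res(q),
\]
and Theorem~\ref{thm:large}(c) applies.
\end{proof}

\section{Discussion}\label{sec:discussion}

Over the class \eqref{eq:class}, the ratio $\beta L/\alpha$ decides whether a
residual is needed. For a single potential, the number of Gibbs fixed points
decides it. The results have the following limitations.
\begin{enumerate}[label=(\roman*)]
\item The constant $c_0$ produced by the proof is small, and the exact critical
value of $\beta L/\alpha$ is not determined.
\item The bound on $\varepsilon_N$ in \eqref{eq:explicit} and the constants in
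Theorem~\ref{thm:large} are exponential in $\beta$. For large $\beta$ and
moderate $N$, the $N^{-1/4}$ estimate of \cite{NV} may be the better one to
insert in \eqref{eq:main}.
\item We use the uniform defect bound throughout. The trajectory-dependent
estimate \cite[Theorem~7.1]{NV}, from which \eqref{eq:old} is derived, also
makes sense without it.
\end{enumerate}

\appendix
\section{Auxiliary transport facts}\label{app}

The proofs use the following published results.

\begin{enumerate}[label=(F\arabic*)]
\item\label{F:caff}
If $e^{-f}$ is a probability density on $\R$ and $f-\alpha x^2/2$ is convex,
then the increasing map from $\gamma_1$ to $e^{-f}$ is $\alpha^{-1/2}$-Lipschitz
\cite{Caff}.

\item\label{F:BL}
The empirical measure $\widehat\gamma$ of $N$ independent standard Gaussian
variables satisfies $\E\cW^2(\widehat\gamma,\gamma_1)\leq C\eta_N$
\cite[Corollary~6.14]{BL}.

\item\label{F:OV}
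The image $\tau$ of a standard Gaussian law under a $\sqrt\Lambda$-Lipschitz map
satisfies $\KL(\nu\|\tau)\leq\frac\Lambda2\cI(\nu\|\tau)$, by the Gaussian
log-Sobolev inequality. It therefore also satisfies
$\cW^2(\nu,\tau)\leq2\Lambda\KL(\nu\|\tau)$ \cite{OV}.

\item\label{F:pisier}
Let $\xi_1,\xi_2$ be independent standard Gaussian vectors, let $g$ be an
integrable vector-valued $C^1$ map, and let $\phi\geq0$ be convex. Then
$\E\phi(g(\xi_1)-\E g(\xi_1))\leq\E\phi(\frac\pi2\nabla g(\xi_1)\xi_2)$
\cite[Theorem~2.2]{Pisier}.

\item\label{F:reg}
The Brenier map between two smooth, strictly positive probability densities on
$\R^d$ is a smooth diffeomorphism \cite[Corollary~5]{CEF}.

\item\label{F:deriv}
Let $\rho_t,\nu_t$ be weakly continuous curves of absolutely continuous laws in
$\cP_2(\R^d)$. Suppose they solve continuity equations with locally Lipschitz
velocities $a_t,b_t$ of finite total kinetic energy. Then $\cW^2(\rho_t,\nu_t)$
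is absolutely continuous. For almost every $t$ its derivative is
$2\,\E\ip{X-Y}{a_t(X)-b_t(Y)}$, where $(X,Y)$ is the optimal coupling
\cite[Theorem~23.9]{Villani}.

\item\label{F:evi}
Let $\mu,\nu\in\cP_2(\R^d)$, with $\nu$ of finite entropy, and let
$\rho=\mu*\gamma_{2h}$. Then
$\cW^2(\rho,\nu)\leq\cW^2(\mu,\nu)+2h(\int\nu\log\nu-\int\rho\log\rho)$
\cite[Lemma~5]{DMM}.
\end{enumerate}

\end{document}
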